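# Adversarial Fine-Tuning Erases a Linear Backdoor up to Half the Margin and Mirrors It Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** Progressive backdoor defenses repeatedly fine-tune an infected model on its own adversarial examples, because these examples carry the trigger. This paper asks whether the examples can also keep the backdoor alive. We give an exact answer for binary max-margin classifiers under $\ell_2$ attacks, with a trigger orthogonal to the defender's data. For every dataset and every infected model, the backdoor is erased if and only if the attack radius is at most half the margin. Above this radius it changes sign in every round and never decays. A repaired model can then have perfect clean and robust accuracy and zero attack success rate, while the negated trigger controls it. The proof shows that each round is nonexpansive in a hyperbolic metric on infected models. We also compute how clean fine-tuning moves the threshold, and show that averaging two consecutive models yields, in the limit, the backdoor-free max-margin classifier at every radius. With three classes, the worst-case safe radius falls to the order of the squared margin over the data radius. For smooth networks of any depth, we prove a local form of the instability.

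## 1 Introduction

A classifier can be attacked during training, by a backdoor, or during use, by an adversarial perturbation. Mu et al. [1] and Niu et al. [2] found that the two threats are linked: the adversarial examples of an infected model resemble its triggered images. For a linear model with clean data in a subspace, they bound from below the component of the perturbation along the trigger.

Their defenses, PBE and PUD, use this link in a loop. Each round attacks a small extra dataset, freezes the adversarial examples, and minimizes the loss on them. It then fine-tunes on the unperturbed data. PUD also averages the successive *student* models into a *teacher*. The backdoor is expected to fade, leaving ordinary adversarial training.

However, the adversarial examples do not carry the trigger independently of their labels. With two classes, the attack adds the trigger to one class and subtracts it from the other. The defender has thus built a new poisoned dataset out of clean images. This raises our question: **does the loop erase the backdoor, or hand it on to the next model?**

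Both happen, and the boundary is sharp. Let $\epsilon$ be the attack radius, and let $\gamma$ and $R$ be the margin and radius of the extra data. Our contributions are as follows.

1. For two classes, **the backdoor is erased exactly when $\epsilon\le\gamma/2$**. We find the rate below this threshold, the limit cycle above it, and the shift caused by clean fine-tuning (Theorem 1).
2. The normalized average of two consecutive students converges to the optimally robust, backdoor-free classifier on both sides of the threshold (Corollary 1).
3. For $\ell_p$ attacks with $p>2$, no radius is safe (Proposition 1). With more than two classes, the worst-case safe radius is $\Theta(\gamma^2/R)$ (Theorem 2). A local instability persists for deep networks, finite training time and PUD's consistency loss (Theorem 3).

## 2 Related Work

### 2.1 Backdoor Attack and Defense

Adversarial examples serve as surrogate triggers in several repair methods [1], [2], [3]. Experiments show that repaired models can be reactivated by modified or alternative triggers [4], [5], and that correctly labeled adversarial examples are effective poisons [6]. Our results exhibit a reactivating trigger that needs no search, and determine when the defense itself sustains it. That clean gradient training leaves weights orthogonal to the data untouched is well known; see, e.g., [7].

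### 2.2 Dynamics of Adversarial Training

Charles et al. [8] prove that logistic adversarial training drives the robust loss to zero for every $\epsilon<\gamma$ when the attack is refreshed after each gradient step. The loop of [1], [2] instead alternates best responses.

The closest work is that of Balcan et al. [9], who study such alternation under $\ell_\infty$ attacks with conditionally independent features. They show that weights on non-robust features reverse sign, and prove non-convergence for a family with many such features and strong enough regularization. The idea of sign reversal is theirs. Under $\ell_2$ attacks the oscillation may die out. We give a necessary and sufficient condition for this on every dataset, and identify the limit when the condition fails.

The loop is also an instance of repeated risk minimization [10], whose standard convergence theorem assumes a smooth, strongly convex loss and weak feedback. Our analysis also covers the regime in which the iterates do not converge.

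### 2.3 Connections to Hyperbolic Geometry

We use the firm nonexpansiveness of convex projection [11], and follow the pattern of the Schwarz–Pick, Julia and Denjoy–Wolff theorems for self-maps of the disc [12]. We are not aware of an earlier link between these theorems and adversarial fine-tuning. The inequalities we need are proved here.

## 3 The Connection between Attack Radius and Backdoor Survival

We first fix the model and examine a two-point example. We then describe the geometry behind the example and state the general theorem.

### 3.1 Preliminaries

#### 3.1.1 Backdoor Attack

Norms are Euclidean or Frobenius unless marked. The defender has clean extra data $(x_i,y_i)_{i=1}^n$ with $y_i=\pm1$, spanning a proper subspace $S\subset\mathbb R^d$. Properness is automatic when $n<d$. Put

$$z_i=y_ix_i,\qquad C=\operatorname{conv}\{z_i\},\qquad h(v)=\min_i\langle v,z_i\rangle .$$

A model is a unit vector $w$. It predicts $\operatorname{sign}\langle w,x\rangle$ and has margin $h(w)$. Let $\Pi$ be the projection onto $C$, and let $p^*=\Pi(0)$ and $\gamma=|p^*|$. For separable data, $\gamma$ is the maximum margin, attained by $w^*=p^*/\gamma$. Otherwise $\gamma=0$. A *support vector* is a $z_i$ with positive weight in some convex representation of $p^*$.

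A trigger is a vector $P\perp S$ added to the input. We call $w_0$ *infected* if $w_0\notin S$, however it was trained. Let $e$ be the unit vector along its component orthogonal to $S$. The *backdoor strength* of $w$ is $s(w)=\langle w,e\rangle$, and we write $s_t=s(w_t)$. Under $\ell_2$ attacks all iterates lie in $S+\mathbb Re$, so $P$ shifts every score by $s_t\langle e,P\rangle$. The backdoor is *erased* if $s_t\to0$.

#### 3.1.2 Untargeted Adversarial Attack

For a strictly decreasing loss of the margin, the optimal $\ell_2$ attack on $w$ is $\tilde x_i=x_i-\epsilon y_iw$. A model $v$ has margin $h(v)-\epsilon\langle v,w\rangle$ on these points. If $s(w)\ne0$, they are separated by $e$ or $-e$.

#### 3.1.3 Backdoor Defense

For real $\kappa$, define

$$T_\kappa w=\arg\max_{|v|=1}\ \{h(v)-\kappa\langle v,w\rangle\}.$$

**Step-1** minimizes the loss on the frozen adversarial examples. On separable data, gradient descent on the logistic loss with a small enough step converges in direction to the max-margin separator, from any initialization [13]. Hence Step-1, run to convergence, is $T_\epsilon$.

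**Step-2** is a limited amount of clean fine-tuning. We model it by maximizing $h(u)-\frac\beta2|u-v|^2$ over unit vectors $u$, where $v$ is the current model and $\beta>0$. This is $T_{-\beta}v$. The value $\beta=\infty$ means that Step-2 is skipped, and formulas are then read as limits. One round is

$$w_{t+1}=T_{-\beta}T_\epsilon w_t. \tag{1}$$

A proximal term of weight $\beta_1<\epsilon$ in Step-1 would simply replace $\epsilon$ by $\epsilon-\beta_1$. We omit filtering and unlearning, since the extra data are clean. PUD's consistency loss is treated in Section 5.3.

### 3.2 An Intriguing Observation

Take the clean points $\pm(1,0)$ with labels $\pm1$, and the trigger $P=(0,8/3)$. Poison them with the point $(-1,0)+P$, labeled $+1$. Max-margin training gives $w_0=(4,3)/5$.

Now apply Step-1 to the two clean points, with $\epsilon=5/8$. Their adversarial examples are $\pm(1/2,-3/8)$, so $w_1=(4,-3)/5$. This model has margin $4/5>\epsilon$. Its clean accuracy (ACC) and robust accuracy (RACC) are 100%, and the attack success rate (ASR) of $P$ is zero. Yet **$-P$ has ASR 100%, and one more application of Step-1 returns exactly $w_0$**.

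### 3.3 The Geometry of Infected Models

For unit vectors $u,v$ with $s(u)s(v)>0$, let

$$D(u,v)=\frac{|u-v|^2}{s(u)s(v)}.$$

Then $\operatorname{arcosh}(1+D/2)$ is the distance in the hemisphere model of hyperbolic space. The backdoor-free models form its boundary at infinity.

**Lemma 1.** *Let $\kappa\neq0$, and let $u,v$ be unit vectors for which $a=\operatorname{dist}(\kappa u,C)$ and $b=\operatorname{dist}(\kappa v,C)$ are positive. Then*

$$T_\kappa u=\frac{\Pi(\kappa u)-\kappa u}{a},\qquad s(T_\kappa u)=-\frac{\kappa}{a}\,s(u). \tag{2}$$

*With $Q=(a-b)^2+|\Pi(\kappa u)-\Pi(\kappa v)|^2$, we have*

$$ab\,|T_\kappa u-T_\kappa v|^2+Q\le\kappa^2|u-v|^2. \tag{3}$$

*In particular, if $s(u)s(v)>0$, then*

$$D(T_\kappa u,T_\kappa v)+Q/\kappa^2\le D(u,v). \tag{4}$$

Fine-tuning therefore never increases the hyperbolic distance between two infected models. Erasure means escape to infinity, so **a single periodic infected orbit prevents erasure for all others**.

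### 3.4 Theoretical Analysis

**Theorem 1.** *Let $0<\beta\le\infty$ and $\epsilon>0$, with $\epsilon^2\le\gamma^2+\beta^2$. Define*

$$\epsilon_c=\gamma\,\frac{\gamma+\beta}{\gamma+2\beta},$$

*which equals $\gamma/2$ when $\beta=\infty$. For every dataset and every infected $w_0$, the iteration (1) is well defined and $(-1)^ts_t>0$.*

*(a) If $\epsilon\le\epsilon_c$, then $w_t\to w^*$. With $\mu=\frac{\epsilon}{\gamma-\epsilon}\cdot\frac{\beta}{\gamma+\beta}\le1$,*

$$|w_t-w^*|\le\mu^t\,\frac{|w_0-w^*|^2}{s_0},\qquad \frac{s_{t+1}}{s_t}\to-\mu .$$

*(b) If $\epsilon>\epsilon_c$, let $k>0$ solve $k^2+k\gamma^2/(\epsilon\beta)=1$, and put $\nu=\frac12(\frac1\epsilon+\frac k\beta)$ and $c=\nu\gamma$. Then $c<1$ and*

$$|s_t|\ge\frac{1-c}{1+c}\,s_0\qquad\text{for all }t.$$

*Moreover, there is a vector $\xi$ with $|\xi|^2=1-c^2$ and $s(\xi)>0$, orthogonal to every support vector, such that*

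$$w_{2t}\to\nu p^*+\xi,\qquad w_{2t+1}\to\nu p^*-\xi .$$

*Both limits have margin $c\gamma$.*

Lemma 1 and Theorem 1 are proved in Appendix A. The hypothesis $\epsilon^2\le\gamma^2+\beta^2$ holds for all $\epsilon\le\gamma$, and for all $\epsilon$ when $\beta=\infty$.

To read part (b), suppose that $\beta=\infty$, that $\gamma>0$, and that the support vectors span $S$. The two limits are then

$$\frac{\gamma}{2\epsilon}\,w^*\ \pm\ \sqrt{1-\frac{\gamma^2}{4\epsilon^2}}\;e .$$

Their backdoor strength does not depend on $s_0$, so an arbitrarily faint infection is amplified to a fixed level. On $S$, both limits predict exactly as $w^*$ does. For $\gamma/2<\epsilon<\gamma/\sqrt2$, both have 100% RACC on the extra data.

In the odd limit, the trigger $P=\rho e$ with $\rho>0$ moves no image into class $+1$. The trigger $-P$ sends to that class every $x\in S$ with $|\langle w^*,x\rangle|<\rho\sqrt{4\epsilon^2/\gamma^2-1}$.

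The theorem also gives Step-2 a second role. It was introduced to restore accuracy, but it raises the erasure threshold from $\gamma/2$ towards $\gamma$ as $\beta$ decreases.

## 4 A Unified Defense by Two-Student Averaging

### 4.1 Overview

The two limits in Theorem 1(b) are reflections of each other. This suggests a change to the output of the loop.

> **Algorithm 1: Two-Student Averaging**
>
> **Input:** an infected model $w_0$ and clean extra data.
>
> 1. Apply (1) for $t=0,\dots,T$.
> 2. Return the normalization of $w_T+w_{T+1}$.

### 4.2 Purification of the Teacher Model

For comparison, consider PUD's moving average $\eta_{t+1}=\alpha\eta_t+(1-\alpha)w_{t+1}$ with $0\le\alpha<1$, applied to the students (1).

**Corollary 1.** *Under the hypotheses of Theorem 1, with $\gamma>0$, the output of Algorithm 1 converges to $w^*$ as $T\to\infty$. If $\epsilon>\epsilon_c$, the moving average satisfies*

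$$\eta_t=\nu p^*+(-1)^t\,\frac{1-\alpha}{1+\alpha}\,\xi+o(1).$$

*Proof.* The sum $w_T+w_{T+1}$ tends to $2w^*$ in case (a) and to $2\nu p^*$ in case (b). For the teacher, let $d_t$ be $\eta_t$ minus the two displayed terms. Then $d_{t+1}=\alpha d_t+o(1)$, so $d_t\to0$. ∎

This supports PUD's mean teacher, which at $\alpha=0.999$ divides the surviving backdoor by $1999$. Two-student averaging removes it entirely in the limit, and attains the best possible robust radius $\gamma$.

The infection is needed for this guarantee. Take $z_1=(4,3,0)$, $z_2=(2,4,0)$, $\beta=\infty$ and $\epsilon=4<\gamma=\sqrt{20}$. By (2), the loop exchanges the benign models $(1,0,0)$ and $(0,1,0)$. Their sum is not parallel to $p^*=z_2$. Any infection of the starting model, however small, makes Algorithm 1 converge to the optimum.

## 5 The Mirror Effect in Other Settings

In place of experiments, we vary the attack norm, the number of classes and the architecture, and prove a result for each.

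### 5.1 Other Attack Norms

An $\ell_p$ attack returns $\tilde x_i=x_i-\epsilon y_ig$, where $g$ maximizes $\langle w,g\rangle$ on the unit $\ell_p$ ball.

**Proposition 1.** *Let $2<p\le\infty$. Suppose that coordinate $j$ vanishes on the extra data and $w_{0,j}\ne0$. Then $\liminf_t|w_{t,j}|>0$ for every $\epsilon>0$ and every $0<\beta\le\infty$.*

*Proof.* Let $q\in[1,2)$ be conjugate to $p$, and let $N=d^{1/2-1/p}$. For a unit vector $w$ with $w_j\neq0$, we have $|g|\le N$, $\|w\|_q\le N$ and $|g_j|=(|w_j|/\|w\|_q)^{q-1}$.

The proof of (2) applies with $\epsilon g$ in place of $\kappa u$. The distances to $C$ in the two steps are at most $\gamma+\epsilon N$ and $\gamma+\beta$. Hence

$$|w_{t+1,j}|\ge A|w_{t,j}|^{q-1},\qquad A=\frac{\epsilon N^{1-q}}{\gamma+\epsilon N}\cdot\frac{\beta}{\gamma+\beta}.$$

Taking logarithms and iterating gives $\liminf_t|w_{t,j}|\ge A^{1/(2-q)}$. ∎

The case $p=\infty$ is the max-margin counterpart of the oscillation in [9].

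### 5.2 More Than Two Classes

A model is now a matrix $W$ with rows $w_1,\dots,w_K$. The *gap* of $(x,y)$ against class $k\ne y$ is $\langle w_y-w_k,x\rangle$. The attack minimizes each example's smallest gap over the $\ell_2$ ball. When $w_{y_i}$ differs from the other rows, this gives

$$\tilde x_i=x_i+\epsilon\,\frac{w_{k_i}-w_{y_i}}{|w_{k_i}-w_{y_i}|} \tag{5}$$

for some rival class $k_i$. A round returns the matrix of least norm whose gaps on the attacked data are all at least $1$. Step-2 is skipped.

Assume that the clean data are separable, with least-norm solution $W^*$. Put $\gamma=1/|W^*|$ and $R=\max_i|x_i|$. For $K=2$, this $\gamma$ is $\sqrt2$ times the earlier one. For a unit trigger $P\perp S$, let $U_t=W_tP$ be its effect on the logits.

**Theorem 2.** *(a) If $\epsilon\le\gamma^2/(8R)$, then $|U_{t+1}|\le\frac59|U_t|$ for all $t\ge1$. This holds for every $K$, every separable dataset and every $W_0$.*

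*(b) There is an absolute constant $\epsilon_0>0$ with the following property. Let $0<\delta\le\epsilon\le\epsilon_0$ and $L\ge4/\epsilon$. Take the points*

$$x_1=(L,L,0),\quad x_2=(L,-L,0),\quad x_3=(-1,L,0),\quad x_4=(-1,-L,0)$$

*with labels $1,2,3,3$, and take $P=(0,0,1)$. Obtain $W_0$ by adding $\delta P$ to the first row of $W^*$. Then every $W_t$ has 100% RACC on these points. Yet for all $t\ge1+\log_2(\epsilon/\delta)$, the trigger $(-1)^t(8/\epsilon)P$ sends all four to class $1$.*

The proof is in Appendix B. In (b), $\gamma^{-2}=\frac32+\frac1{2L^2}$ and $R=\sqrt2L$. The choice $L=4/\epsilon$ gives $\epsilon<9\gamma^2/R$. For large $R/\gamma$, the worst-case safe radius therefore lies between $\gamma^2/(8R)$ and $9\gamma^2/R$. In particular, **with three classes no fixed fraction of the margin is safe**. For larger $L$, the surviving trigger is arbitrarily small relative to the images.

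### 5.3 Deep Networks and Finite Training Time

Let $f(x;\theta)$ be a $C^2$ network that sees its input only through $Wx$, where $W$ is a fully connected first layer. Let the loss $\ell$ be nonnegative and $C^2$.

Each round computes optimal $\ell_2$ attacks $\tilde x_i$ on the student and freezes them. It then runs gradient flow for time $\tau>0$ on PUD's Step-1 objective, with weight decay $\lambda>0$:

$$\frac1n\sum_i\Big[\ell(f(\tilde x_i;\theta),y_i)+|f(\tilde x_i;\theta)-f(\tilde x_i;\eta_t)|^2\Big]+\frac\lambda2|\theta|^2. \tag{6}$$

The teacher $\eta_t$ is the moving average of the students, and Step-2 is skipped. Again let $U_t=W_tP$ for $P\perp S$.

**Theorem 3.** *Suppose that the students and their adversarial examples converge. Let $G_i$ be the limiting input gradient of $\ell$ at $\tilde x_i$, and assume that each $G_i$ is nonzero. Put*

$$\bar\gamma=-\frac{\sum_i\langle G_i,x_i\rangle}{\sum_i|G_i|},\qquad \omega=\exp(-\lambda\tau).$$

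*Then $\bar\gamma>\epsilon$ and $U_{t+1}=N_tU_t$, where*

$$N_t\to N=\omega I-(1-\omega)M,\qquad M\succeq0,\qquad \lambda_{\max}(M)\ge\frac{\epsilon}{\bar\gamma-\epsilon}.$$

*If $\epsilon>(1+\omega)\bar\gamma/2$, then $N$ has an eigenvalue below $-1$. In that case, either $U_t=0$ at some finite $t$, or $U_t/|U_t|$ becomes asymptotically orthogonal to every eigenvector with such an eigenvalue.*

The proof is in Appendix C. For a binary linear model, $\bar\gamma$ is a weighted mean of the geometric margins. Half the margin thus reappears as $\tau\to\infty$, and the consistency term contributes nothing to $M$.

For binary logistic regression, $U_t$ is a scalar, so convergence above this radius requires exact cancellation in finite time. For deep networks the theorem is only a local obstruction. It does not prove that every backdoor survives.

## 6 Conclusion

Adversarial examples that carry a trigger can cancel a backdoor, and they can also pass it on with its sign reversed. For binary max-margin classifiers we determined exactly which occurs, and showed that averaging two students succeeds in both cases.

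The global results assume linear models, Step-1 run to convergence, no pixel clipping, and triggers orthogonal to the extra data. They describe the mechanism of the defense and do not contradict the ResNet measurements in [1], [2]. They suggest two inexpensive additions to such measurements: report the ASR of the negated trigger, and report it for two consecutive rounds.

## Appendix A: Proofs for Two Classes

### A.1 Proof of Lemma 1

Recall that for $p\in C$,

$$p=\Pi(y)\iff\langle z-p,p-y\rangle\ge0\quad\text{for all }z\in C. \tag{7}$$

Let $p=\Pi(\kappa u)$ and $u'=(p-\kappa u)/a$. Every unit vector $w$ satisfies

$$h(w)-\kappa\langle w,u\rangle\le\langle w,p-\kappa u\rangle\le a,$$

and the second inequality is strict unless $w=u'$. By (7),

$$h(u')=\langle u',p\rangle, \tag{8}$$

so $u'$ attains the value $a$. Since $p\in S$, this proves (2).

Likewise let $q=\Pi(\kappa v)$ and $v'=T_\kappa v$. By (7), $\langle p-q,u'\rangle\le0\le\langle p-q,v'\rangle$. Squaring the identity $\kappa(u-v)=(p-q)-(au'-bv')$ gives

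$$\kappa^2|u-v|^2\ge|p-q|^2+|au'-bv'|^2=Q+ab|u'-v'|^2 .$$

This is (3). To get (4), divide by $\kappa^2s(u)s(v)$, and use (2) and $s(u)s(v)\le1$. ∎

If $s(u)\neq0$, then $\kappa u\notin C$. By (2), the iteration is therefore well defined and stays in $S+\mathbb Re$. Step-1 reverses the sign of $s$, and Step-2 preserves it.

Since $\langle z-p^*,p^*\rangle\ge0$ on $C$ and $e\perp S$, criterion (7) also gives

$$p^*-y\in\mathbb R_{\ge0}\,p^*+\mathbb Re\quad\Longrightarrow\quad\Pi(y)=p^*. \tag{9}$$

### A.2 Proof of Theorem 1(a)

Here $\gamma>0$ and $\epsilon\le\epsilon_c<\gamma$. The inequality $\epsilon\le\epsilon_c$ rearranges to $\mu\le1$.

For nonzero $\kappa<\gamma$, (9) gives $\Pi(\kappa w^*)=p^*$, at distance $\gamma-\kappa$. Hence $T_\kappa w^*=w^*$. Define $B(u)=|u-w^*|^2/|s(u)|$. Applying (2) and (3) with $v=w^*$, and using $|s(u)|\le1$, we get

$$B(T_\kappa u)\le\frac{|\kappa|}{\gamma-\kappa}\Big(B(u)-\frac{Q}{\kappa^2}\Big).$$

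Apply this with $\kappa=\epsilon$ and, if $\beta<\infty$, with $\kappa=-\beta$. We obtain $B(w_{t+1})\le\mu\,(B(w_t)-Q_t/\epsilon^2)$, where

$$Q_t=(\operatorname{dist}(\epsilon w_t,C)-\gamma+\epsilon)^2+|\Pi(\epsilon w_t)-p^*|^2 .$$

Since $|s(u)|\le|u-w^*|$, we have $|u-w^*|\le B(u)$. This gives the stated bound, and convergence when $\mu<1$.

If $\mu=1$, then $\sum_tQ_t<\infty$. Hence $|p^*-\epsilon w_t|\to\gamma-\epsilon$, which forces $\langle w_t,w^*\rangle\to1$.

Finally, the distances in (2) tend to $\gamma-\epsilon$ in Step-1 and to $\gamma+\beta$ in Step-2. Thus $s_{t+1}/s_t\to-\mu$. ∎

### A.3 Proof of Theorem 1(b)

**The constants.** Put $\nu'=\frac1{2k}(\frac1\epsilon-\frac k\beta)$. We claim that $\nu'\ge0$ and $c<1$. If $\beta=\infty$, then $k=1$ and $c=\gamma/(2\epsilon)$, so both are clear.

For finite $\beta$, the function $\phi(x)=x^2+x\gamma^2/(\epsilon\beta)-1$ increases on $x>0$ and vanishes at $k$. By hypothesis $\phi(\beta/\epsilon)\ge0$, so $\nu'\ge0$.

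If $\gamma=0$, then $c=0$. Otherwise $c<1$ is equivalent to $k<k_0:=\beta(2\epsilon-\gamma)/(\gamma\epsilon)$. We have $k_0>0$ and

$$\gamma^2\epsilon^2\phi(k_0)=\beta^2(2\epsilon-\gamma)^2-\gamma^2(\epsilon-\gamma)^2 .$$

For $\epsilon\le\gamma$, this is positive because $\epsilon>\epsilon_c$ means $\beta(2\epsilon-\gamma)>\gamma(\gamma-\epsilon)$. For $\epsilon>\gamma$, it is positive because $2\epsilon-\gamma>\gamma$ and $\beta\ge\sqrt{\epsilon^2-\gamma^2}>\epsilon-\gamma$. The claim follows.

**A periodic orbit.** Put $\sigma=\sqrt{1-c^2}$ and

$$u_\pm=\nu p^*\pm\sigma e,\qquad v_\pm=\nu'p^*\pm(\sigma/k)e .$$

These are unit vectors, since $\gamma^2(\nu^2-k^2\nu'^2)=k\gamma^2/(\epsilon\beta)=1-k^2$. Direct substitution gives

$$p^*-\epsilon u_\pm=\epsilon k\,v_\mp,\qquad p^*+\beta v_\mp=(\beta/k)\,u_\mp .$$

For $\beta=\infty$, the second identity is replaced by $v_\mp=u_\mp$. By (9) and (2), a round exchanges $u_+$ and $u_-$. Every projection along this orbit equals $p^*$, and the distances in the two steps are $\epsilon k$ and $\beta/k$.

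**Survival.** Let $D_t=D(w_t,\nu p^*+(-1)^t\sigma e)$. By (4), $D_t$ is nonincreasing. Expanding the square,

$$D_t+2=\frac{2(1-\nu\langle w_t,p^*\rangle)}{\sigma|s_t|}.$$

Since $|\nu\langle w_t,p^*\rangle|\le c$, it follows that $(1-c)/|s_t|\le(1+c)/s_0$.

**Convergence.** The remainders $Q$ in (4) are summable along the orbit. So the projections in both steps tend to $p^*$, and the distances tend to $\epsilon k$ and $\beta/k$. By (2),

$$T_\epsilon w_t=\frac{p^*-\epsilon w_t}{\epsilon k}+o(1),\qquad w_{t+1}=\frac k\beta p^*+k\,T_\epsilon w_t+o(1).$$

Consequently $w_t+w_{t+1}\to2\nu p^*$, and so $w_{t+2}-w_t\to0$.

Let $u$ be a cluster point of $(w_{2t})$. The survival bound gives $s(u)>0$. The round map is continuous where $s\ne0$, so two rounds fix $u$. By (4), $D(w_{2t},u)$ is nonincreasing. It tends to zero along a subsequence, so $w_{2t}\to u$. With $\xi=u-\nu p^*$, we get $s(\xi)>0$ and $w_{2t+1}\to\nu p^*-\xi$.

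**The limits.** Both limits are unit vectors, so $\langle\xi,p^*\rangle=0$ and $|\xi|^2=1-c^2$. Passing to the limit in (8) gives

$$h(\nu p^*\pm\xi)=\langle\nu p^*\pm\xi,p^*\rangle=c\gamma .$$

For either sign, the numbers $\langle\nu p^*\pm\xi,z_i\rangle$ are thus at least $c\gamma$. Their mean under any convex representation of $p^*$ equals $c\gamma$. They therefore equal $c\gamma$ at every support vector, and subtracting the two signs gives $\langle\xi,z_i\rangle=0$. ∎

## Appendix B: Proof of Theorem 2

Let $\mathbf 1_k$ be the $k$-th basis vector of $\mathbb R^K$. The KKT conditions for the fine-tuned matrix $W'$ give multipliers $\alpha_{ik}\ge0$, supported on tight constraints, with

$$W'=\sum_{i,k}\alpha_{ik}(\mathbf 1_{y_i}-\mathbf 1_k)\tilde x_i^\top,\qquad\sum_{i,k}\alpha_{ik}=|W'|^2. \tag{10}$$

### B.1 Part (a)

A gap of $W^*$ is at most $\sqrt2R/\gamma$, so $\gamma\le\sqrt2R$. Hence $\sqrt2\epsilon\le\gamma/4$ and $\epsilon\le R/4$.

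On any attacked data, $W^*$ has gaps at least $1-\sqrt2\epsilon/\gamma\ge3/4$. Each round is therefore feasible, and $|W_{t+1}|^2\le16/(9\gamma^2)$.

For $t\ge1$, the matrix $W_t$ has gaps at least $1$ on points of norm at most $5R/4$. Thus $|w_{y_i}-w_k|\ge4/(5R)$ for $k\ne y_i$. By (5), $|\langle\tilde x_i,P\rangle|\le\frac54\sqrt2\,\epsilon R|U_t|$. Now (10) gives

$$|U_{t+1}|\le\frac{16}{9\gamma^2}\cdot\sqrt2\cdot\frac54\sqrt2\,\epsilon R\,|U_t|\le\frac59|U_t| .\qquad∎$$

### B.2 Part (b)

All implied constants are absolute, and $\epsilon_0$ is taken small enough. Write $q=(w_1-w_2)/2$ and $m=(w_1+w_2)/2-w_3$. When the rows sum to zero, as they do in (10), we have $|W|^2=\frac23|m|^2+2|q|^2$.

Call $(k_1,k_2,k_3,k_4)=(2,1,1,2)$ the *critical* rivals of the four points. The clean gaps against them are

$$2L(q_2\pm q_1),\qquad m_1-Lq_2\pm(q_1-Lm_2). \tag{11}$$

Requiring these to be at least $1$ forces $Lq_2\ge\frac12$ and $m_1\ge\frac32$. The choice $m=(\frac32,0,0)$, $q=(0,\frac1{2L},0)$ satisfies all eight constraints, so it is $W^*$.

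**Every iterate is close to $W^*$.** Perturb the data arbitrarily by at most $\epsilon$. A multiple $(1+O(\epsilon))W^*$ is feasible. The new solution therefore has squared norm at most $\frac32+O(\epsilon)$, and clean gaps at least $1-O(\epsilon)$. By (11),

$$Lq_2\ge\tfrac12+L|q_1|-O(\epsilon),\qquad m_1\ge1+Lq_2+|q_1-Lm_2|-O(\epsilon).$$

The norm bound gives $m_1\le\frac32+O(\epsilon)$. Together these yield

$$m_1=\tfrac32+O(\epsilon),\quad Lq_2=\tfrac12+O(\epsilon),\quad Lq_1,\,Lm_2=O(\epsilon),\quad m_3,\,q_3=O(\sqrt\epsilon). \tag{12}$$

The matrix $W_0$ also satisfies (12). So every $W_t$ does, with constants independent of $t$.

By (12), the four critical gaps are $1+O(\epsilon)$, and the other four are at least $2-O(\epsilon)$. An attack changes each gap by $O(\epsilon)$. Hence every $W_t$ has 100% RACC, the attack always chooses the critical rivals, and only critical constraints can be tight.

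**The recursion.** Let $\alpha_1,\dots,\alpha_4$ be the multipliers of the critical constraints. By (10), their sum is $\frac32+O(\epsilon)$. The third row of $W'$ is $\alpha_3\tilde x_3+\alpha_4\tilde x_4=-\frac23m'$. Its first coordinate shows that $\alpha_3+\alpha_4=1+O(\epsilon)$. Therefore $\alpha_1+\alpha_2=\frac12+O(\epsilon)$.

By (5) and (10), $W'P=-\Lambda WP$, where $\Lambda$ is the Laplacian of a triangle with edge weights

$$\lambda_{12}=\frac{\epsilon(\alpha_1+\alpha_2)}{|w_1-w_2|},\qquad\lambda_{13}=\frac{\epsilon\alpha_3}{|w_1-w_3|},\qquad\lambda_{23}=\frac{\epsilon\alpha_4}{|w_2-w_3|}.$$

By (12), $\lambda_{12}=\Omega(\sqrt\epsilon)$, while $\lambda_{13},\lambda_{23}=O(\epsilon)$. The last two are thus at most $\lambda_{12}/10$.

Put $X=\langle w_1-w_3,P\rangle$, $Y=\langle w_3-w_2,P\rangle$ and $\Delta=X+Y$. The recursion reads

$$-X'=\lambda_{12}\Delta+2\lambda_{13}X-\lambda_{23}Y,\qquad -Y'=\lambda_{12}\Delta+2\lambda_{23}Y-\lambda_{13}X .$$

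**Growth.** Suppose that $X,Y\ge0$. Since $|w_1-w_2|^2=(1+O(\epsilon))L^{-2}+\Delta^2$, we have $\lambda_{12}\Delta\ge\frac\epsilon3\min(L\Delta,1)$. Using $\epsilon L\ge4$,

$$\min(-X',-Y')\ge0.9\,\lambda_{12}\Delta\ge\min(\Delta,\,0.3\epsilon).$$

The same argument applies with all signs reversed.

Initially $X=\delta$ and $Y=0$. By induction, $(-1)^tX_t$ and $(-1)^tY_t$ are nonnegative, and $|\Delta_t|\ge\min(2^t\delta,0.6\epsilon)$. For $t\ge1+\log_2(\epsilon/\delta)$, both $(-1)^tX_t$ and $(-1)^tY_t$ are therefore at least $0.3\epsilon$.

The trigger $(-1)^t(8/\epsilon)P$ then raises logit $1$ by at least $2.4$ relative to each other logit. By (12), logit $1$ trails by at most $2+O(\epsilon)$ at the four clean points. All four are thus sent to class $1$. ∎

## Appendix C: Proof of Theorem 3

Let $\theta^*$ be the limit of the students. The teachers also tend to $\theta^*$. The objective (6) is coercive and $C^2$, so its flow exists for all positive time. The flow depends continuously on the initial point, the examples and the teacher.

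The time-$\tau$ flow of the limiting objective therefore fixes $\theta^*$. A nonconstant gradient flow strictly decreases its objective, so $\theta^*$ is stationary. It follows that the whole trajectory of round $t$ tends uniformly to $\theta^*$.

**The recursion.** Let $g_{i,t}$ be the gradient of $\ell$ with respect to the first-layer output, evaluated at $\tilde x_{i,t}$ at the start of round $t$. For large $t$, the input gradient $W_t^\top g_{i,t}$ is nonzero. Optimality of the attack then gives

$$\tilde x_{i,t}=x_i+\epsilon\frac{W_t^\top g_{i,t}}{|W_t^\top g_{i,t}|},\qquad\langle\tilde x_{i,t},P\rangle=\epsilon\frac{g_{i,t}^\top U_t}{|W_t^\top g_{i,t}|}.$$

Let $\hat g_{i,t}(r)$ be the corresponding gradient of the whole bracket in (6), at time $r$ of the flow. Then $\dot W=-\lambda W-\frac1n\sum_i\hat g_{i,t}\tilde x_{i,t}^\top$. Multiplying by $P$ and integrating gives $U_{t+1}=N_tU_t$ for large $t$, with

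$$N_t=\omega I-\frac\epsilon n\sum_i\Big(\int_0^\tau \exp(-\lambda(\tau-r))\,\hat g_{i,t}(r)\,dr\Big)\frac{g_{i,t}^\top}{|W_t^\top g_{i,t}|}.$$

The consistency term has zero gradient when student and teacher agree. So $\hat g_{i,t}(r)$ and $g_{i,t}$ have the same limit $g_i$, uniformly in $r$. Write $W$ for the limiting first layer, so that $G_i=W^\top g_i$. Then $N_t\to\omega I-(1-\omega)M$, where

$$M=\frac{\epsilon}{\lambda n}\sum_i\frac{g_ig_i^\top}{|G_i|}\succeq0 .$$

**The eigenvalue.** Stationarity says that $\lambda W=-\frac1n\sum_ig_i\tilde x_i^\top$. Taking the inner product with $W$ gives

$$\lambda|W|^2=(\bar\gamma-\epsilon)\frac1n\sum_i|G_i| .$$

Since $W\ne0$, we get $\bar\gamma>\epsilon$. Also,

$$\operatorname{tr}(W^\top MW)=\frac{\epsilon}{\lambda n}\sum_i|G_i|=\frac{\epsilon}{\bar\gamma-\epsilon}|W|^2,$$

which proves the bound on $\lambda_{\max}(M)$. The inequality $\omega-(1-\omega)\frac{\epsilon}{\bar\gamma-\epsilon}<-1$ is equivalent to $\epsilon>(1+\omega)\bar\gamma/2$.

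**The alternative.** Let $E$ project orthogonally onto the eigenspaces of $N$ with eigenvalues below $-1$, and let $\rho>1$ be the least modulus of these eigenvalues. All other eigenvalues have modulus at most $1$. Put $\delta_t=\|N_t-N\|$ and fix $\zeta>0$.

Suppose that $U_t\ne0$ and $|EU_t|\ge\zeta|(I-E)U_t|$. Then

$$|EU_{t+1}|\ge\big(\rho-\delta_t(1+\zeta^{-1})\big)|EU_t|,\qquad \zeta|(I-E)U_{t+1}|\le\big(1+\delta_t(1+\zeta)\big)|EU_t| .$$

For all large $t$, the first factor exceeds $(1+\rho)/2$ and the second is below it. If the supposition held at one such $t$, it would hold at all later times, and $|EU_t|$ would grow geometrically. This contradicts the convergence of $W_t$. Since $\zeta$ is arbitrary, either $U_t$ reaches zero or $|EU_t|/|U_t|\to0$. ∎

## References

[1] B. Mu et al. Progressive backdoor erasing via connecting backdoor and adversarial attacks. CVPR, 2023. arXiv:2202.06312.

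[2] Z. Niu, Y. Sun, Q. Miao, R. Jin, and G. Hua. Towards unified robustness against both backdoor and adversarial attacks. arXiv:2405.17929, 2024.

[3] K. Dunnett, R. Arablouei, D. Miller, V. Dedeoglu, and R. Jurdak. Backdoor mitigation in object detection via adversarial fine-tuning. arXiv:2605.05928, 2026.

[4] M. Zhu, S. Liang, and B. Wu. Breaking the false sense of security in backdoor defense through re-activation attack. arXiv:2405.16134, 2024.

[5] G. Abad, E. Franch, S. Koffas, and S. Picek. Removing the trigger, not the backdoor: Alternative triggers and latent backdoors. arXiv:2603.09772, 2026.

[6] L. Fowl et al. Adversarial examples make strong poisons. NeurIPS, 2021. arXiv:2106.10807.

[7] O. Melamed, G. Yehudai, and G. Vardi. Adversarial examples exist in two-layer ReLU networks for low dimensional linear subspaces. NeurIPS, 2023.

[8] Z. Charles, S. Rajput, S. Wright, and D. Papailiopoulos. Convergence and margin of adversarial training on separable data. arXiv:1905.09209, 2019.

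[9] M.-F. Balcan, R. Pukdee, P. Ravikumar, and H. Zhang. Nash equilibria and pitfalls of adversarial training in adversarial robustness games. AISTATS, 2023. arXiv:2210.12606.

[10] J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. ICML, 2020.

[11] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.

[12] J. H. Shapiro. *Composition Operators and Classical Function Theory*. Springer, 1993.

[13] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. JMLR, 19(70), 2018.
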